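\documentclass[final]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\am}[1]{\llbracket #1\rrbracket}
\newcommand{\ut}{\tilde u}

\begin{document}

\title{Locking of the Discretely-Discontinuous Galerkin Coarse Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discretely-discontinuous Galerkin (DDG) coarse grid of Edwards and Bridson uses polynomials of degree $p$ on subdomains of size $H$. Galerkin projection penalizes their jumps at the fine scale $h$, so the coarse grid can lock. We determine what this costs a two-level Schwarz preconditioner with overlap $\delta$. For Dirichlet problems of order $2q$, with quasi-uniform nodes, regular subdomains and fixed $p\ge q-1$, the condition number is at most a constant times
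\[
(H/\delta)^{2q-1}\min\bigl\{H^{-2q},\,(\delta/h)^{q(2q-1)/(p+1)}\bigr\}.
\]
This order is attained when the interfaces are rigid, meaning that no polynomial of degree $p$ nearly vanishes on them. On the cube we also find the worst-case dependence on $p$. For Cartesian subdomains of a uniform grid in $d$ dimensions and $q\le2$, we find the exact order as well, and locking ends at $p=qd$. In particular, for the Poisson problem with $p=1$, $h=H^2$ and generous overlap, the condition number grows like $h^{-1/4}$ on both kinds of partition, even though the coarse grid is convergent.
\end{abstract}

\section{Introduction}

A domain decomposition preconditioner for an elliptic problem needs a coarse grid to carry information between distant subdomains. Edwards and Bridson \cite{EB} proposed a very simple one: restrict the polynomials of degree $p$ to each subdomain, and form the coarse matrix by Galerkin projection. For a PDE of order $2q$, they bounded the error of the coarse solution by $cH^{1+p-q}(1+(H/h)^{q-1/2})$. This can tend to zero while $H/h$ grows. They reported nearly constant iteration counts for $h=H^2$, and suggested that higher degrees would allow $h=H^s$ with larger $s$.

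The coarse basis is that of a discontinuous Galerkin method on elements of size $H$, but its jump penalty comes from the fine matrix. As $H/h$ grows, the jumps are forced towards zero. Across an irregular interface, two polynomials with no jump are the same polynomial. The coarse grid then \emph{locks}: it acts as one polynomial over many subdomains. We ask over what distance it locks, and whether the subdomain solves can make up for it.

The answer is governed by a locking length $L$ and a resolution $\ell$:
\begin{equation}\label{eq:L}
L=\min\Bigl\{1,\;H\,(\delta/h)^{\frac{2q-1}{2p+2}}\Bigr\},\qquad \ell=\frac{L}{p+1}.
\end{equation}
A heuristic explains this scale. Relative to its own energy, a wave of length $\lambda\ge H$ costs $\lambda^{2q}/(H\delta^{2q-1})$ when split among the subdomains. It costs $(H/h)^{2q-1}(H/\lambda)^{2(p+1-q)}$ when placed on the coarse grid. The two costs cross at $\lambda=L$, and neither level handles waves of that length well.

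Define
\begin{equation}\label{eq:Phi}
\Phi(s)=1+(s/\delta)^{2q-1}(1+s/H).
\end{equation}
For Dirichlet problems with quasi-uniform nodes, regular subdomains and fixed $p\ge q-1$, we prove that the condition number $\kappa$ is $O(\Phi(\ell))$. It has exactly this order on every partition with rigid interfaces. On the cube the upper bound is uniform in $p$, and a single family of partitions attains it for all $h$, $\delta$, $H$ and $p$. This settles, in the worst case over regular partitions, the dependence of $\kappa$ on the five parameters, which was left open in \cite{EB}.

For the Poisson problem on rigid partitions with generous overlap, the result says that degree $p$ takes the $(p+1)$-th root of the aggregation bound $H/h$, up to the one-level limit $H^{-2}$. No fixed degree makes $h=H^s$ optimal there for any $s>1$.

Flat interfaces can do better. For Cartesian subdomains of a uniform grid and $q\le 2$ we find the exact order of $\kappa$ for each fixed $p$. Table \ref{tab:exp} compares the exponents.

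\begin{table}[ht]
\centering
\caption{Exponents $\gamma$ with $\kappa\asymp\min\{H^{-2q},(H/h)^\gamma\}$, for fixed $p$ and $\delta\asymp H$.}
\label{tab:exp}
\begin{tabular}{|ll|ccccccc|}
\hline
 & $p=$ & 0&1&2&3&4&5&6\\ \hline
$q=1$ & rigid & 1&1/2&1/3&1/4&1/5&1/6&1/7\\
 & squares & 1&1/2&0&0&0&0&0\\
 & cubes ($d=3$) & 1&1/2&1/3&0&0&0&0\\ \hline
$q=2$ & rigid & &3&2&3/2&6/5&1&6/7\\
 & squares & &3&1&1/2&0&0&0\\
 & cubes ($d=3$) & &3&2&1&1/2&1/3&0\\ \hline
\end{tabular}
\end{table}

\section{Related Work}

With a conforming coarse space, the classical bound is $1+H/\delta$ for second-order problems \cite{DW}. Park \cite{Park} proved $1+(H/\delta)^{2q-1}$ for general order. Brenner \cite{Brenner} proved matching lower bounds for $q\le2$ with minimal overlap. Our estimates in strips around the interfaces follow these works.

For piecewise constants and $q=1$, the analyses of Sala \cite{Sala} and of Sala, Shadid and Tuminaro \cite{SST} give $1+H/h$. The DDG method inherits this bound. We know of no earlier bound for it on general partitions in which the exponent of $H/h$ improves with $p$.

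The closest degree-explicit result is that of Antonietti, Houston and Smears \cite{AHS}. For non-overlapping Schwarz methods applied to second-order discontinuous Galerkin discretizations, they gain one power of the coarse degree. See \cite{AHPS} for agglomerated grids. Our bound for $q=1$ and $\delta=h$ is the analogue of theirs.

Two recent papers put discontinuous polynomials beneath a conforming second-order discretization, with point or vertex-patch smoothers. Badia and Manyer \cite{BM} obtain $(H/h)^3$, or $(H/h)^2$ with a larger penalty. Polverino, Feder and Heltai \cite{PFH} track the coarse degree, which improves a factor in their bound but not its power of $H/h$.

Locking is a familiar effect of stiff constraints in finite elements \cite{BS}. It is also known that smooth splines of low total degree approximate poorly on rectangular grids \cite{dBD}. For Cartesian subdomains we need a penalized form of that obstruction, and our matching construction is a Boolean sum of tensor-product operators \cite{Delvos}.

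\section{Preliminaries}

Throughout, $d\ge2$, $q\ge1$ and $p\ge q-1$. The domain $\Omega\subset\Real^d$ is fixed, bounded and Lipschitz, and $h\le\delta\le H\le H_0$ for a small constant $H_0$. The constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend on $d$, $q$, $\Omega$ and the constants in our assumptions. They never depend on $h$, $\delta$ or $H$, and they depend on $p$ only when we add a subscript $p$.

We write $Q(z,r)$ for the closed cube with center $z$ and half-side $r$, and $\Pol_n$ for the polynomials of total degree at most $n$. Functions on $\Omega$ are extended by zero, and $|g|_j=\|D^jg\|_{L^2}$.

\subsection{The Fine Grid}

The nodes form a set $X\subset\Real^d$ with separation $\gtrsim h$ that meets every $Q(z,h)$. The space $V$ consists of the functions on $X$ that vanish outside $\Omega$. A function on $\Real^d$ is treated as a vector by taking its nodal values. For $\pi\in\Pol_n$, the Markov and Chebyshev inequalities give
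\begin{align}
\sup_{Q(z,r)}|\pi|&\le2\max_{X\cap Q(z,r)}|\pi| &&\text{if } r\ge C(n+1)^2h,\label{eq:norming}\\
\sup_{Q(z,tr)}|\pi|&\le(2t)^n\sup_{Q(z,r)}|\pi| &&\text{if } t\ge1.\label{eq:growth}
\end{align}
Let $\osc(u,Q)=\min_{\pi\in\Pol_{q-1}}\max_{X\cap Q}|u-\pi|$.

\begin{assumption}\label{as:A}
The symmetric positive definite matrix $\A$ couples only nodes at distance $\lesssim h$. For a sufficiently large constant $\rho$ and all $u\in V$,
\[
\|u\|_\A^2\asymp h^{d-2q}\sum_{z\in h\Z^d}\osc\bigl(u,Q(z,\rho h)\bigr)^2 .
\]
\end{assumption}

For $q=1$ this holds for Lagrange elements of fixed degree on quasi-uniform meshes, with coefficients bounded above and below, by the Poincar\'e and Friedrichs inequalities on patches. It also holds for the $q$-th power of the difference Laplacian applied to the zero extension. That energy is equivalent to the sum of the squared $q$-th differences, whose kernel on a cube of nodes is $\Pol_{q-1}$.

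Let $\pi_z$ be a minimizer for $Q(z,\rho h)$. By \eqref{eq:norming}, minimizers on neighboring cubes differ by at most a constant times the two oscillations. Chaining this estimate and using \eqref{eq:growth} gives
\begin{equation}\label{eq:wide}
h^{d-2q}\sum_{z\in h\Z^d}\osc\bigl(u,Q(z,th)\bigr)^2\le Ct^C\|u\|_\A^2,\qquad t\ge\rho.
\end{equation}

To pass between vectors and functions, put $\am g^2=h^d\sum_{z\in h\Z^d}\|g\|^2_{L^\infty(Q(z,h))}$. By Taylor's theorem,
\begin{equation}\label{eq:sample}
\|g\|_\A\lesssim\am{D^qg}\qquad\text{for } g\in W^{q,\infty}(\Real^d)\text{ vanishing outside }\Omega .
\end{equation}
Conversely, let $\ut=\sum_z\chi_z\pi_z$, where $\chi_z$ is a smooth partition of unity supported in the cubes $Q(z,h)$. In this sum we replace $\pi_z$ by zero when $z$ is within $Ch$ of the exterior of $\Omega$. For such $z$, the vector $u$ vanishes on a nearby cube to which \eqref{eq:norming} applies, so $u$ is itself bounded near $z$ by $C\osc(u,Q(z,C'h))$. Differentiating $\ut-\pi_z=\sum_{z'}\chi_{z'}(\pi_{z'}-\pi_z)$ and using \eqref{eq:wide}, we get
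\begin{equation}\label{eq:lift}
\am{D^q\ut}^2+h^{d-2q}\sum_{x\in X}|u(x)-\ut(x)|^2\lesssim\|u\|_\A^2 .
\end{equation}
The function $\ut$ lies in $C_c^\infty(\Omega)$ and vanishes farther than $Ch$ from the support of $u$.

\subsection{The Subdomains}

Let $\sigma$ be $(d-1)$-dimensional Hausdorff measure.

\begin{assumption}\label{as:part}
The subdomains $\Omega_1,\dots,\Omega_N$ partition $\Omega$. Each contains a node and has diameter $\lesssim H$. For $y\in\overline\Omega_i$ and $r\le H$, the set $\Omega_i\cap Q(y,r)$ contains a cube of side $\gtrsim r$. If $y\in\partial\Omega_i$, then also $\sigma(\partial\Omega_i\cap Q(y,r))\asymp r^{d-1}$.
\end{assumption}

This allows uniformly Lipschitz subdomains and staircase approximations to them. Let $B_i$ be a cube of side $\asymp H$ containing $\Omega_i$, chosen inside $\overline\Omega$ when $\Omega$ is the unit cube. Let $\Gamma_{ij}=\partial\Omega_i\cap\partial\Omega_j$ and $\Gamma=\bigcup_i\partial\Omega_i$, and let $\Gamma_t$ be the $t$-neighborhood of $\Gamma$.

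We call the nodes of $\Omega\cap\Gamma_{C_0h}$ \emph{interface nodes}, where $C_0$ is a large constant. For $y\in\partial\Omega_i$ and $Ch\le r\le H$, there are $\asymp(r/h)^{d-1}$ of them in $\Omega_i\cap Q(y,r)$.

We use the strip inequality
\begin{equation}\label{eq:strip}
\|g\|^2_{L^2(\Gamma_t)}\lesssim \frac tr\,\|g\|^2_{L^2(\Gamma_{Cr})}+tr\,\|\nabla g\|^2_{L^2(\Gamma_{Cr})},\qquad t\le r\lesssim H .
\end{equation}
To prove it, cover $\Gamma_t$ by grid cubes of side $r$, and telescope $g$ through its averages on dyadic subcubes down to side $t$. The strip fills a fraction $\lesssim t/s$ of a subcube of side $s$. The first average gives the first term. By Poincar\'e's inequality, the increment at side $s$ has norm $\lesssim(ts)^{1/2}\|\nabla g\|$ on the strip, and the final remainder has norm $\lesssim t\|\nabla g\|$. These bounds sum geometrically.

\section{Domain Decomposition}

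The DDG coarse space $V_0$ consists of the vectors that agree on each $\Omega_i$ with some $\pi_i\in\Pol_p$. For $i\ge1$, the space $V_i$ consists of the vectors supported within distance $\delta$ of $\Omega_i$. We also allow minimal overlap, where $V_i$ is supported in $\Omega_i$ and we set $\delta=h$.

Let $P_i$ be the $\A$-orthogonal projection onto $V_i$. The additive operator is $P=\sum_{i\ge0}P_i$. The symmetric multiplicative operator of \cite{EB} is $I-E^*E$, where $E=(I-P_0)(I-P_N)\cdots(I-P_1)$. We write $\kappa$ for the condition number of either one. For a linear functional $f$, let $\|f\|_*$ and $\|f\|_i$ be its dual energy norms on $V$ and on $V_i$.

The next lemma is standard \cite{GO,TW}. We include the comparison of the two operators because we need it in both directions.

\begin{lemma}\label{lem:schwarz}
For both operators,
\[
\kappa\asymp\frac1{\lambda_{\min}(P)}
=\sup_{\|u\|_\A=1}\ \min_{\substack{u=\sum u_i\\ u_i\in V_i}}\ \sum_{i\ge0}\|u_i\|_\A^2
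=\sup_{f\neq0}\frac{\|f\|_*^2}{\sum_{i\ge0}\|f\|_i^2}.
\]
\end{lemma}

\begin{proof}
The equalities are the usual characterizations of $\lambda_{\min}(P)$. Each local space is orthogonal to all but boundedly many others, so $\lambda_{\max}(P)\asymp1$. Since $EV_1=0$, we have $\lambda_{\max}(I-E^*E)=1$.

Order the indices as $1,\dots,N,0$, and let $y_k=P_k(u-\sum_{j\prec k}y_j)$ be the successive corrections. Then
\[
\sum_k\|y_k\|_\A^2=\|u\|_\A^2-\|Eu\|_\A^2\le2\sum_k(P_ku,y_k)_\A ,
\]
so $\sum\|y_k\|_\A^2\le4\sum\|P_ku\|_\A^2$. The identity $P_ku=y_k+P_k\sum_{j\prec k}y_j$ and the orthogonality just noted give the reverse bound with a constant. Thus $I-E^*E$ and $P$ have equivalent quadratic forms.
\end{proof}

\section{Condition Number Analysis}

We state the three results first. Assumptions \ref{as:A} and \ref{as:part} are in force, and $L$, $\ell$, $\Phi$ are given by \eqref{eq:L} and \eqref{eq:Phi}. For fixed $p$,
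\[
\Phi(\ell)\asymp_p\frac{L^{2q}}{H\delta^{2q-1}},
\]
which is the expression in the abstract.

\begin{theorem}\label{thm:upper}
We have $\kappa\lesssim_p\Phi(\ell)$. If $\Omega=(0,1)^d$, then $\kappa\lesssim\Phi(\ell)$.
\end{theorem}

Fix $\Lambda\ge1$, on which our constants may now depend. We call an interface $\Gamma_{ij}$ \emph{rigid} if
\begin{equation}\label{eq:rigid}
H^{d-1}\sup_{B_i}|\pi|^2\le\Lambda^{p+1}\int_{\Gamma_{ij}}|\pi|^2\,d\sigma\qquad\text{for all }\pi\in\Pol_p .
\end{equation}
A partition is rigid if any two subdomains within distance $H$ are joined by a chain of at most $\Lambda$ subdomains, with a rigid interface between consecutive ones.

For $p=0$, condition \eqref{eq:rigid} asks only for area $\gtrsim H^{d-1}$. For $p=1$ it asks that the interface be bent on the scale $H$. For fixed $p$ and a fixed interface shape, it holds with some $\Lambda$ unless $\sigma$-almost all of the interface lies in the zero set of a nonzero polynomial of degree at most $p$.

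\begin{theorem}\label{thm:lower}
\emph{(a)} On every partition, $\kappa\gtrsim_p(H/\delta)^{2q-1}$.

\emph{(b)} On every rigid partition, $\kappa\gtrsim_p\Phi(\ell)$. There is a constant $C_*$ such that $\kappa\gtrsim\Phi(\ell)$ when $\ell\ge C_*H$.

\emph{(c)} Let $\Omega=(0,1)^d$ and $X=h\Z^d$, with $1/H$ and $H/h$ integers. There is a partition, regular and rigid with constants independent of $h$, $H$ and $p$, on which $\kappa\asymp\Phi(\ell)$ for all $p$ and $\delta$.
\end{theorem}

\begin{theorem}\label{thm:box}
Take $\Omega$, $X$, $H$ as in Theorem \ref{thm:lower}(c), the subdomains $\Omega\cap H(k+[0,1)^d)$ with $k\in\Z^d$, and $q\in\{1,2\}$. Put $\omega_j=(\delta/h)^{2q-1}(h/H)^{2j}$ and
\[
\mu=\begin{cases}
\omega_0^{1/(2p+2)}, & p<d,\\[2pt]
\min\bigl\{\omega_0^{1/(2p+2)},\ \omega_1^{1/(4(p+1-d))}\bigr\}, & q=2,\ d\le p<2d,\\[2pt]
1, & p\ge qd.
\end{cases}
\]
Then, with $L_\square=\min\{1,H\max\{1,\mu\}\}$,
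\[
\kappa\asymp_p\frac{L_\square^{2q}}{H\delta^{2q-1}} .
\]
\end{theorem}

\subsection{Upper Bound Using Smoothing}

The usual proof gives the coarse grid everything that is smooth on the scale $H$. We give it only what is smooth on the scale $\ell$, and the subdomain solves take the rest.

\begin{lemma}\label{lem:smooth}
Let $w\in H_0^q(\Omega)$ and $s\ge h$. There is $U\in W^{q,\infty}(\Real^d)$, zero outside $\Omega$ and smooth on $\overline\Omega$, such that
\begin{align*}
|w-U|_j&\lesssim s^{q-j}|w|_q&&(0\le j\le q),\\
\|\partial^\alpha U\|_{L^2(\Omega)}&\le C_{|\alpha|}\,s^{q-|\alpha|}|w|_q&&(|\alpha|\ge q),
\end{align*}
and $\am{D^qU}\lesssim|w|_q$. We may require either \emph{(i)} that $U$ vanish within distance $s$ of $\partial\Omega$, or \emph{(ii)}, if $\Omega=(0,1)^d$, that $C_{|\alpha|}$ not depend on $\alpha$.
\end{lemma}

\begin{proof}
(i) Multiply $w$ by a cutoff that vanishes within $2s$ of $\partial\Omega$ and equals one beyond $3s$. By Friedrichs' inequality in the boundary strip, the product satisfies the first estimate. Then convolve with a smooth kernel of radius $s$ that reproduces $\Pol_{q-1}$. For $s\gtrsim1$ we may simply take $U=0$.

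(ii) Let $\varphi_n$ be the orthonormal eigenfunctions of $(-1)^qd^{2q}/dx^{2q}$ in $H^q_0(0,1)$, with eigenvalues $k_n^{2q}$. Expand $w$ in the products $\prod_i\varphi_{n_i}(x_i)$, and call $\max_ik_{n_i}$ the frequency of a product. Since $|w|_q^2\asymp\sum_i\|\partial_i^qw\|^2$, it is comparable to the sum of the squared coefficients weighted by the $2q$-th power of the frequency. Let $U$ be the part with frequency at most $1/s$. This gives the first estimate for $j=0$ and $j=q$, and interpolation gives the other $j$.

If $g$ is a combination of the $\varphi_n$ with $k_n\le k$, then $\|g^{(2qm)}\|\le k^{2qm}\|g\|$ for every $m$. Interpolating between consecutive multiples of $2q$ gives $\|g^{(j)}\|\le Ck^j\|g\|$, with one $C$ for all $j$. So $\partial^\alpha$ of the part of $U$ with frequency in $(k/2,k]$ has norm $\lesssim k^{|\alpha|-q}|w|_q$. For $|\alpha|>q$, sum over dyadic $k\le1/s$.

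In both cases the bound on $\am{D^qU}$ follows from the second estimate and Sobolev's inequality on cubes of side $2h$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $s\ge\delta$, and let $g\in W^{q,\infty}(\Real^d)$ vanish outside $\Omega$, with $\am{D^qg}\lesssim1$ and $|g|_j\lesssim s^{q-j}$ for $j<q$. Then $g=\sum_{i\ge1}g_i$ at the nodes, with $g_i\in V_i$ and $\sum\|g_i\|_\A^2\lesssim\Phi(s)$.
\end{lemma}

\begin{proof}
Assign each exterior point near $\Omega$ to a nearest subdomain, and mollify the indicator functions on the scale $\delta/2$. This gives a partition of unity $\theta_i$ on $\Omega$ with $|D^j\theta_i|\lesssim\delta^{-j}$, whose derivatives vanish in $\Omega\setminus\Gamma_\delta$. Let $g_i=\theta_ig$. On $Q=Q(z,h)$ we have
\[
\sup_Q|D^jg|^2\lesssim h^{-d}\|D^jg\|_{L^2(Q)}^2+h^{2(q-j)}\sup_Q|D^qg|^2 .
\]
Therefore
\begin{align*}
\sum_i\|g_i\|_\A^2
&\lesssim1+\sum_{j<q}\delta^{2(j-q)}\|D^jg\|^2_{L^2(\Gamma_{C\delta})}&&\text{\eqref{eq:sample} and Leibniz' rule}\\
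&\lesssim1+\sum_{j<q}\delta^{2(j-q)+1}\Bigl(\frac1s+\frac1H\Bigr)s^{2(q-j)}&&\text{\eqref{eq:strip} with }r\asymp\min\{s,H\}\\
&\lesssim\Phi(s).
\end{align*}
With minimal overlap take $g_i=1_{\Omega_i}g$. In Assumption \ref{as:A}, the cubes that miss $\Gamma$ contribute $\lesssim1$, and the others are bounded by the first line above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\|u\|_\A=1$, and let $s=\max\{\delta,C_1\ell\}$ for a large constant $C_1$, so that $\Phi(s)\lesssim\Phi(\ell)$. Apply Lemma \ref{lem:smooth} to $\ut$, in version (ii) on the cube and version (i) otherwise. Then
\[
u=(u-\ut)+(\ut-U)+U .
\]
By \eqref{eq:lift}, the restrictions of $u-\ut$ to the subdomains have total energy $\lesssim1$. Lemma \ref{lem:split} splits $\ut-U$. It remains to split $U$, which has $\|U\|_\A\lesssim1$. We track constants on the cube. On other domains the same steps have constants that depend on $p$.

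\emph{Case $L<1$.} Let $\pi_i$ be the Taylor polynomial of $U$ of degree $p$ at a point of $B_i$. Put
\[
m_i=\max_{j\le q}H^j\sup_{B_i}|D^j(U-\pi_i)|,\qquad M_i=\max_{|\alpha|=p+1}\sup_{B_i}|\partial^\alpha U| .
\]
Taylor's theorem and Stirling's formula give $m_i\le(CH/(p+1))^{p+1}M_i$. Sobolev's inequality on $B_i$ and $H/s\le p+1$ give
\[
H^d\sum_iM_i^2\lesssim(p+2)^d(1+H/s)^{2d}s^{2(q-p-1)}\le C^{p+1}s^{2(q-p-1)} .
\]
Hence, with $C_2$ independent of $C_1$, and choosing $C_1\ge C_2$,
\[
H^d\sum_im_i^2\le\Bigl(\frac{C_2H}{(p+1)s}\Bigr)^{2p+2}s^{2q}\le\Bigl(\frac HL\Bigr)^{2p+2}s^{2q}=\Bigl(\frac h\delta\Bigr)^{2q-1}s^{2q}.
\]

Let $e_i=1_{\Omega_i}(U-\pi_i)\in V_i$. In Assumption \ref{as:A}, $O((H/h)^d)$ cubes lie inside $\Omega_i$, each with oscillation $\lesssim(h/H)^qm_i$. Another $O((H/h)^{d-1})$ cubes meet $\partial\Omega_i$, each with oscillation at most $m_i$. So
\[
\sum_i\|e_i\|_\A^2\lesssim h^{1-2q}H^{d-1}\sum_im_i^2\lesssim\frac{s^{2q}}{H\delta^{2q-1}}\le\Phi(s).
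\]
The vector $U-\sum e_i$ lies in $V_0$ and also has energy $\lesssim\Phi(s)$.

\emph{Case $L=1$.} If $s\ge1$, or if constants may depend on $p$, we can take $U=0$. Otherwise $\Omega$ is the cube and $p+1>C_1$, so $n=p-2qd\ge p/2$. Let $\pi$ be the Taylor polynomial of $U$ of degree $n$ on the whole cube. As above,
\[
\|U-\pi\|_{C^{q(d+1)}}\le\Bigl(\frac C{(p+1)s}\Bigr)^{n+1}s^q\le s^q .
\]
Let $T$ subtract from a function on $[0,1]$ its two-point Hermite interpolant of degree $2q-1$. Applying $T$ in every variable fixes $U$, and turns $\pi$ into a polynomial $v\in\Pol_p\cap H^q_0(\Omega)$ with $\|U-v\|_{W^{q,\infty}}\lesssim s^q$. Then $v\in V_0$ has energy $\lesssim1$, and Lemma \ref{lem:split} splits $U-v$.

In both cases Lemma \ref{lem:schwarz} finishes the proof.
\end{proof}

\subsection{Lower Bound Using Rigid Interfaces}

We construct a load on the interfaces to which every subspace responds weakly. We start with the local spaces.

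\begin{lemma}\label{lem:local}
If $f(u)=\sum_xf_xu(x)$ involves only interface nodes, then
\[
\sum_{i\ge1}\|f\|_i^2\lesssim\delta^{2q-1}h^{1-d}\sum_xf_x^2 .
\]
\end{lemma}

\begin{proof}
Let $u\in V_i$ with $\|u\|_\A=1$, and let $y\in\Gamma$. Then $Q(y,C\delta)$ contains a cube of side $\delta$ on which $\ut$ vanishes. For $\delta\le cH$ this holds because $y$ is in the closure of another subdomain or of the exterior. For $\delta>cH$ it holds because the support of $\ut$ has diameter $\lesssim\delta$.

Friedrichs' inequality now gives $\|D^j\ut\|_{L^2(\Gamma_{C\delta})}\lesssim\delta^{q-j}$ for $j\le q$. By \eqref{eq:strip} with $t\asymp h$ and $r\asymp\delta$, we get $\|\ut\|^2_{L^2(\Gamma_{Ch})}\lesssim h\delta^{2q-1}$. With \eqref{eq:lift}, the sum of $u(x)^2$ over the interface nodes is $\lesssim h^{1-d}\delta^{2q-1}$. Apply Cauchy--Schwarz and sum over $i$, noting that each node belongs to boundedly many local spaces.
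\end{proof}

Next we show that the fine matrix penalizes the jumps of a coarse vector.

\begin{lemma}\label{lem:jump}
Suppose $H\ge C(p+1)^2h$, and let $v\in V_0$ have pieces $\pi_i$. For $0\le k<q$,
\[
\sum_{i\ne j}\int_{\Gamma_{ij}}|D^k(\pi_i-\pi_j)|^2\,d\sigma\le C^{p+1}h^{2(q-k)-1}\|v\|_\A^2 .
\]
\end{lemma}

\begin{proof}
Let $y\in\Gamma_{ij}$, let $z\in h\Z^d$ be nearest to $y$, and let $Q=Q(z,th)$ with $t=C(p+1)^2$. Both $\Omega_i\cap Q$ and $\Omega_j\cap Q$ contain a cube of side $\gtrsim th$ to which \eqref{eq:norming} applies with $n=p$. Let $\pi\in\Pol_{q-1}\subset\Pol_p$ attain $\osc(v,Q)$. By \eqref{eq:norming} and \eqref{eq:growth}, both $\pi_i-\pi$ and $\pi_j-\pi$ are bounded on $Q$ by $C^{p+1}\osc(v,Q)$. Markov's inequality gives
\[
|D^k(\pi_i-\pi_j)(y)|\le C^{p+1}h^{-k}\osc(v,Q).
\]
Each $z$ accounts for area $\lesssim h^{d-1}$. Integrate, and apply \eqref{eq:wide} with $t^C\le C^{p+1}$.
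\end{proof}

On a rigid partition, small jumps force a coarse vector to be close to one polynomial. The exponent in the next lemma is what determines $L$.

\begin{lemma}\label{lem:lock}
Suppose the partition is rigid and $H\ge C(p+1)^2h$. Let $Q\subset\Omega$ be a cube of side $b\ge H$, and let $Y$ be its set of interface nodes. For each $v\in V_0$ there is $\pi\in\Pol_p$ with
\[
h^{d-1}\sum_{x\in Y}|v(x)-\pi(x)|^2\le(Cb/H)^{2p+2}\,h^{2q-1}\|v\|_\A^2 .
\]
\end{lemma}

\begin{proof}
Give $\Pol_p$ the norm $\|\pi\|=\sup_Q|\pi|$. Place a cubic array of $n^d$ points in $Q$, with $n\asymp b/H$, so that neighbors are within $H$ of each other and every point of $Q$ is within $H$ of the array. Let $g(z)$ be the piece of $v$ on the subdomain containing $z$.

Join each pair of array points by changing one coordinate at a time. The paths have length at most $dn$, and each edge is used $O(n^{d+1})$ times. Averaging over one endpoint gives a point $z_0$ with
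\[
\sum_z\|g(z)-g(z_0)\|^2\lesssim n^2\sum_{z\sim z'}\|g(z)-g(z')\|^2 .
\]
Take $\pi=g(z_0)$. Below, $\sum'$ runs over the rigid interfaces within $CH$ of $Q$.
\begin{align*}
h^{d-1}\sum_Y|v-\pi|^2
&\lesssim H^{d-1}\sum_{\Omega_i\cap Q\ne\emptyset}\|\pi_i-\pi\|^2&&\text{counting nodes}\\
&\lesssim H^{d-1}(b/H)^2{\sum}'\|\pi_i-\pi_j\|^2&&\text{paths and chains}\\
&\le H^{d-1}(Cb/H)^{2p+2}{\sum}'\sup_{B_i}|\pi_i-\pi_j|^2&&\text{by \eqref{eq:growth}}\\
&\le(Cb/H)^{2p+2}{\sum}'\int_{\Gamma_{ij}}|\pi_i-\pi_j|^2\,d\sigma&&\text{by \eqref{eq:rigid}.}
\end{align*}
Lemma \ref{lem:jump} with $k=0$ completes the proof.
\end{proof}

Fix $c_3$ so small that $Cc_3\le1$ for the constant of Lemma \ref{lem:lock}, and so that $\Omega$ contains a cube of side $3c_3$. Then fix $C_3\ge3/c_3$ so large that $L\ge C_3H$ implies $H\ge C(p+1)^2h$. This is possible because $L\ge C_3H$ gives $H/h\ge C_3^{(2p+2)/(2q-1)}$.

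\begin{lemma}\label{lem:test}
Let $r\ge h$ and $\tau=r^{d-1}(1+r/H)$. Let $Y_1,\dots,Y_M$ be sets of $\asymp\tau h^{1-d}$ interface nodes each, with diameters $\lesssim r$, at distance $\gtrsim r$ from one another and from $\partial\Omega$. Suppose that the restriction of $\Pol_p$ to their union has dimension less than $M$. Suppose also that either
\begin{enumerate}
\item[(i)] the union lies in one subdomain, or
\item[(ii)] the partition is rigid, $L\ge C_3H$, and the union lies in a cube $Q\subset\Omega$ of side $c_3L$.
\end{enumerate}
Then $\kappa\gtrsim\Phi(r)$.
\end{lemma}

\begin{proof}
By counting dimensions, there is a unit vector $\xi\in\Real^M$ such that
\[
f(u)=\sum_k\xi_k\,|Y_k|^{-1}\sum_{x\in Y_k}u(x)
\]
vanishes on $\Pol_p$. It satisfies $h^{1-d}\sum f_x^2\asymp1/\tau$.

Choose disjointly supported bumps $\phi_k$ on the scale $r$, with $\phi_k=1$ on $Y_k$. Then $g=\sum\xi_k\phi_k$ has $f(g)=1$ and $\|g\|_\A^2\lesssim r^{d-2q}$. So $\|f\|_*^2\gtrsim r^{2q-d}$.

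Lemma \ref{lem:local} gives $\sum_{i\ge1}\|f\|_i^2\lesssim\delta^{2q-1}/\tau$. In case (i), $\|f\|_0=0$. In case (ii) we write $f(v)=f(v-\pi)$ and use Lemma \ref{lem:lock}:
\[
\|f\|_0^2\lesssim\tau^{-1}(L/H)^{2p+2}h^{2q-1}\le\delta^{2q-1}/\tau .
\]
Lemma \ref{lem:schwarz} now gives $\kappa\gtrsim r^{2q-d}\tau/\delta^{2q-1}=\Phi(r)-1$, and $\kappa\ge1$ always.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The bound $\kappa\gtrsim\Phi(r)$ is trivial for $r\lesssim\delta$, so in each construction we may assume $r\ge C\delta$.

(a) Take a subdomain at distance $\gtrsim H$ from $\partial\Omega$, and let $r=c_pH$. Since $d\ge2$, its boundary contains $(p+1)^d+1$ points $y_k$ at mutual distance $\ge Cr$. Let $Y_k$ be its interface nodes in $Q(y_k,r)$, and apply Lemma \ref{lem:test}(i).

(b) If $\ell<C_*H$, then (a) suffices. Otherwise take a cube $Q$ of side $c_3L$ at distance $\gtrsim1$ from $\partial\Omega$. It contains $(p+2)^d$ subcubes of side $r=c_3L/(2p+4)\asymp\ell$, at distance at least $r$ from one another. For $C_*$ large, $L\ge C_3H$, and each subcube contains $\asymp(r/H)^d$ whole subdomains. Let $Y_k$ be the interface nodes of the $k$-th subcube, and apply Lemma \ref{lem:test}(ii).

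(c) We build a jigsaw partition. Let $\mathcal C=\{\sum_{k\ge1}a_k5^{-k}:a_k\in\{0,1\}\}$. The set $\{(2s+t,t):s,t\in\mathcal C\}$ lies on the graph of a $5$-Lipschitz function. Indeed, if two pairs $(s,t)$ first differ in digit $k$, the abscissas differ by at least $5^{-k}/4$ and the ordinates by at most $5^{1-k}/4$.

Start from the half-open cubes of Theorem \ref{thm:box}. Replace the middle third of each interior face by a tab of height at most $H/10$. The tab is the graph of one fixed Lipschitz function, scaled by $H$, and contains a nondegenerate affine image of $\mathcal C\times\mathcal C\times[0,1]^{d-2}$. Each face keeps a flat patch of side $H/5$, whose nodes belong to a single subdomain. Assumption \ref{as:part} holds with fixed constants.

We use the Bernstein--Walsh inequality \cite{Ransford}. If a compact set $F\subset\Real$ has positive logarithmic capacity, as $\mathcal C$ and $[0,1]$ do, then $\sup_{[-R,R]}|\pi|\le C(F,R)^n\sup_F|\pi|$ for univariate $\pi$ of degree at most $n$. Applying this in each variable gives $\sup_{B_i}|\pi|\le C^p\sup_{\Gamma_{ij}}|\pi|$ for $\pi\in\Pol_p$ and every face $\Gamma_{ij}$. By Markov's inequality, $|\pi|$ then exceeds half its maximum over $\Gamma_{ij}$ on a part of area at least $C^{-p-1}H^{d-1}$. So the partition is rigid for all $p$ with one $\Lambda$.

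By (b) and Theorem \ref{thm:upper}, only the lower bound for $\ell<C_*H$ remains. We take the $Y_k$ to be the nodes in separated $(d-1)$-cubes of side $r$, lying in flat patches on one central hyperplane. The restriction of $\Pol_p$ to a hyperplane has dimension at most $(p+1)^{d-1}$.

If $L<C_3H$, take $r=cH/(p+1)\gtrsim\ell$. One patch holds $(p+2)^{d-1}$ such cubes, and Lemma \ref{lem:test}(i) applies. If $L\ge C_3H$, take $r=c\ell$, with $c$ so small that $r\le H/20$. The patches inside a cube of side $c_3L$ centered on the hyperplane hold $\gtrsim(c_3L/r)^{d-1}$ such cubes. This exceeds $(p+1)^{d-1}$ for small $c$, and Lemma \ref{lem:test}(ii) applies.
\end{proof}

\subsection{Cartesian Subdomains}

Across a flat face, two polynomials can agree in value but not in slope. By Lemma \ref{lem:jump}, a jump in slope is penalized less than a jump in value. This is why Theorem \ref{thm:box} has two weights. We write $[\,\cdot\,]$ for the jump across a face $F$, and put $a=p+1-d$. In this subsection all constants may depend on $p$.

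\begin{proof}[Proof of the upper bound in Theorem \ref{thm:box}]
Theorem \ref{thm:upper} covers the cases $\mu=\omega_0^{1/(2p+2)}$, $L_\square=1$ and $\delta=h$. In the remaining cases let $\|u\|_\A=1$, $s=CL_\square$ and $m=s/H$. Either $p\ge qd$, or else $q=2$, $1\le a\le d$ and $m^{4a}\ge\omega_1$. Take $U$ from Lemma \ref{lem:smooth}(i). As before, it suffices to split $U$.

In one variable, let $S_1$ be linear interpolation at the knots $H\Z$. Let $S_2g$ be the $C^1$ quadratic spline whose B-spline coefficients are the values of $g$ at the cell midpoints. Both operators are local and reproduce affine functions. If $p\ge qd$, let $v=S_q^{\otimes d}U$. Otherwise let
\[
v=\sum_{\substack{I\subset\{1,\dots,d\}\\|I|<a}}\ \bigotimes_{i\in I}(S_2-S_1)\bigotimes_{i\notin I}S_1\;U .
\]
In both cases $v$ is continuous, vanishes near $\partial\Omega$, and has total degree at most $p$ on each subdomain. So $v\in V_0$.

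The map $U\mapsto v$ is local and reproduces $\Pol_1$. Hence $|D^k(U-v)|\lesssim H^{q-k}M_i$ in $\Omega_i$ for $k\le q$, where $M_i$ is the supremum of $|D^qU|$ within $CH$ of $\Omega_i$. By Sobolev's inequality, $H^d\sum M_i^2\lesssim1$.

If $p\ge qd$, then $v\in W^{q,\infty}$. Otherwise consider a face normal to $e_1$. Each term with $1\notin I$ and $|I|\le a-2$ combines with the term for $I\cup\{1\}$ to give $S_2$ in the first variable, so it has no jump in slope. In each remaining term, $[\partial_1v]$ is $H^{-1}$ times a second difference in $x_1$, composed with $a-1$ factors $S_2-S_1$ that annihilate affine functions. So $|[\partial_1v]|\lesssim H^{2a-1}\sup|D^{2a}U|$, the supremum being taken nearby. The other directions are the same. Lemma \ref{lem:smooth} gives
\[
\frac{H^{d-1}}h\sum_F\sup_F|[\partial_nv]|^2\lesssim\frac Hh\,m^{4-4a}
=\Bigl(\frac H\delta\Bigr)^3m^4\,\frac{\omega_1}{m^{4a}}\le\frac{s^4}{H\delta^3}.
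\]

If $g$ is continuous and piecewise smooth, then $\osc(g,Q(z,\rho h))\lesssim h^2\sup|D^2g|+h\sup|[\partial_ng]|$, with derivatives taken piecewise. We apply this, or \eqref{eq:sample} when $p\ge qd$, to $v$ and to the functions $\theta_i(U-v)$. Their jumps are bounded by the last display. By Leibniz' rule their piecewise derivatives contribute $\lesssim(H/\delta)^{2q-1}$ in total. Thus $U=v+\sum\theta_i(U-v)$ has cost $\lesssim s^{2q}/(H\delta^{2q-1})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:box}]
Let $m=cL_\square/H$ with $c$ small. If $m$ is bounded, Theorem \ref{thm:lower}(a) suffices. So assume $m$ is large. Then $p<qd$ and $m\le\mu$, and $H/h$ is large enough for Lemma \ref{lem:jump}.

Choose multi-indices $0=\beta^0,\beta^1,\dots,\beta^{p+1}=\alpha$, where step $n$ raises one coordinate from $j_n$ to $j_n+1$. If $p<d$, raise $p+1$ different coordinates to $1$. Otherwise raise the first $a$ coordinates to $2$, one after another, and then the remaining $d-a$ to $1$. A step with $j_n=1$ has $n\le2a$, so the definition of $\mu$ gives
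\begin{equation}\label{eq:path}
m^{2n}\le\omega_{j_n}\qquad(1\le n\le p+1).
\end{equation}

Let $\Delta_ig(x)=g(x+He_i)-g(x)$ and $I_ig(x)=\int_0^Hg(x+te_i)\,dt$. For $v\in V_0$, and away from $\partial\Omega$, put $G_\beta=I^\beta\partial^\beta v$ with piecewise derivatives. Then $G_0=v$, and $G_\alpha=0$ because $|\alpha|=p+1$. If step $n$ goes from $\beta$ to $\beta+e_i$, let
\[
J_n=\Delta_iG_\beta-G_{\beta+e_i}=I^\beta\bigl(\Delta_i\partial^\beta v-I_i\partial_i\partial^\beta v\bigr).
\]
At $x$, the bracket is the jump of $\partial^\beta v$ where the segment $(x,x+He_i]$ crosses a face. Inverse inequalities on that face remove the tangential derivatives, so
\[
|J_n(x)|^2\lesssim H^{2j_n+1-d}\sum_F\|[\partial_i^{j_n}v]\|^2_{L^2(F)},
\]
summed over the faces normal to $e_i$ within $CH$ of $x$. By Lemma \ref{lem:jump},
\begin{equation}\label{eq:Jn}
\sum_k|J_n(x+Hk)|^2\lesssim H^{1-d}\,\delta^{2q-1}\,\omega_{j_n}^{-1}\|v\|_\A^2 ,
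\end{equation}
where the sum runs over the $k\in\Z^d$ that keep the point away from $\partial\Omega$. Telescoping gives the identity
\begin{equation}\label{eq:tele}
\Delta^\alpha v=\sum_{n=1}^{p+1}\Delta^{\alpha-\beta^n}J_n .
\end{equation}

Let $x_0\in H\Z^d$ be nearest to the center of $\Omega$, and let $Y$ be the set of nodes in $x_0+\{0\}\times[0,H)^{d-1}$. Fix a nonzero $\psi\in C_c^\infty((-1,1)^d)$, and define
\[
f(u)=m^{p+1}\sum_{k\in\Z^d}\psi(k/m)\,|Y|^{-1}\sum_{x\in Y}(\Delta^\alpha u)(x+Hk).
\]
Summing by parts, $f$ is a combination of the averages of $u$ over the faces $Y+Hk$. It has $O(m^d)$ nonzero coefficients, equal to $\pm\partial^\alpha\psi(k/m)+O(1/m)$ with one common sign.

The function $g(x)=\partial^\alpha\psi((x-x_0)/(mH))$ has $|f(g)|\asymp m^d$ and $\|g\|_\A^2\lesssim(mH)^{d-2q}$. Hence $\|f\|_*^2\gtrsim m^dH^{-d}(mH)^{2q}$. Lemma \ref{lem:local} gives $\sum_{i\ge1}\|f\|_i^2\lesssim m^dH^{1-d}\delta^{2q-1}$.

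For the coarse space, insert \eqref{eq:tele} into $f$ and move the $p+1-n$ differences onto $\psi$. This leaves $J_n$ with $O(m^d)$ coefficients of size $O(m^n)$. By \eqref{eq:Jn} and \eqref{eq:path},
\[
\|f\|_0^2\lesssim m^dH^{1-d}\delta^{2q-1}\sum_n\frac{m^{2n}}{\omega_{j_n}}\lesssim m^dH^{1-d}\delta^{2q-1}.
\]
Lemma \ref{lem:schwarz} now gives $\kappa\gtrsim(mH)^{2q}/(H\delta^{2q-1})$.
\end{proof}

\subsection{Proof vs.\ Practice}

Our theorems concern condition numbers. We have run no new experiments, and we have not checked rigidity for the partitions used in \cite{EB}.

The $h=H^2$ experiment of \cite{EB} has $q=p=1$ and $\delta\asymp H$. On rigid partitions and on squares, these parameters give $\kappa\asymp h^{-1/4}$. The coarse error bound of \cite{EB} is unaffected, but a convergent coarse grid does not imply an optimal preconditioner. The growth is easy to miss: the usual estimate for conjugate gradients is $\sqrt\kappa\asymp h^{-1/8}$, which doubles only when $h$ is divided by $256$.

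With minimal overlap on the cube, the worst case is
\[
\kappa\asymp1+\Bigl(\frac H{(p+1)h}\Bigr)^{2q-1}.
\]
For the largest 3D Poisson problem with $H/h=20$, the counts in \cite{EB} for $p=1,2,3$ are $31$, $23$ and $19$. Multiplied by $\sqrt{p+1}$ they become $44$, $40$ and $38$, which is roughly consistent with this rate. The biharmonic counts there fall faster than the worst-case rate over these few degrees.

With $\delta\asymp H$ on the cube, and a partition that is rigid for all $p$ with one $\Lambda$, Theorems \ref{thm:upper} and \ref{thm:lower}(b) give $\kappa\asymp1+(\ell/H)^{2q}$ uniformly in $p$. Suppose that $H/h\to\infty$ and $1/H\ge\log(H/h)$. The least degree that keeps $\kappa$ below a large fixed constant is then asymptotic to
\[
\bigl(q-\tfrac12\bigr)\frac{\log(H/h)}{\log\log(H/h)} .
\]

\section{Discussion}

Edwards and Bridson mention attempts to replace the Galerkin coarse matrix by one that does not depend on $H/h$. In the additive method, no such replacement can avoid our lower bounds. Replace $P_0$ by any $\A$-self-adjoint positive semidefinite operator $T_0$ with range in $V_0$, and let $\lambda\ge1$ be the largest eigenvalue of $T=T_0+\sum_{i\ge1}P_i$. Then $T_0\le\lambda P_0$, so $T\le\lambda P$, and the condition number of $T$ is at least $1/\lambda_{\min}(P)$. This argument does not cover the multiplicative method with a modified coarse matrix.

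Several cases remain open. Our upper bound is uniform in $p$ only on the cube. For $\ell<C_*H$, the matching rate in $p$ uses the flat patches of the jigsaw, and fully curved interfaces may do better. We have not found the exact order for Cartesian subdomains with $q\ge3$, or for other non-rigid tilings such as hexagons. All constants depend on the contrast in the coefficients.

\section{Conclusion}

On rigid partitions, the DDG coarse grid locks over the length $L$ in \eqref{eq:L}, and for each fixed degree this length determines the order of the condition number. With generous overlap, raising the degree takes a higher root of $H/h$ but does not remove it. On Cartesian partitions, for second- and fourth-order problems, the dependence on $h$ ends at degree $qd$. Thus, when the overlap is generous, the shape of the interfaces can change the exponent of the condition number as well as its constant.

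\end{document}
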